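\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[utf8]{inputenc}

\newcommand{\eps}{\varepsilon}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\calh}{\mathcal{H}}
\newcommand{\calg}{\mathcal{G}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Locality-preserving allocations of multicoloured items\\ and cover-free families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Twigg and Xavier asked how well items can be packed when each has up to $k$ colours and may be copied. A packing is $(\alpha,\beta)$-approximate if, up to additive constants, it uses at most $\alpha$ times the optimal number of bins, and every colour can be read from at most $\beta$ times as many bins as it needs on its own. For every $k\ge2$ we give a polynomial-time $(k,2)$-approximation and prove that it is optimal: $\alpha<k$ is impossible for every $\beta$, and $\alpha=k$ is impossible for $\beta<2$. For $\beta=1$ the infimum of the possible $\alpha$ is $(1.4231\ldots)k$.

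We also find the infimum of $\alpha$ for \emph{every} class of colour systems with $k$ fixed, when $\beta$ may be any constant and the additive constants may depend on a lower bound on item sizes. It is always an integer, namely the least $r$ for which the $r$-cover-free families occurring in the class have linear size. If $r\ge2$, then under the same size restriction an online algorithm achieves $(r+\delta,2+\delta)$ for any $\delta>0$. Finally, online algorithms that make no copies have $\max(\alpha,\beta)>1.6448$ even with one colour per item, so the online problem is strictly harder than classical bin packing.
\end{abstract}

\section{Introduction}

A stored object is often needed by several groups. A record is read by several queries, a message belongs to its sender and to its recipient, and a file is listed both by owner and by project. We would like each group to find its objects on few machines. Keeping a separate copy for each group achieves this but multiplies the storage. This paper determines how much of that replication is necessary.

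Twigg and Xavier \cite{TX} model the groups as colours and the machines as unit bins. They compare the total number of bins with the optimum (the \emph{bin stretch} $\alpha$), and the number of bins spanned by a colour with the optimum for that colour alone (the \emph{colour stretch} $\beta$). With one colour per item they obtain the pairs $(1+\eps,O(1/\eps))$ and $(1.7,1+\eps)$, and show that both are essentially tight. If items have up to $k$ colours, one can make $k$ copies and run these algorithms, at the cost of a factor $k$ in bin stretch. They leave open whether this can be improved.

We answer this question for every $k\ge2$. The factor $k$ cannot be lowered, but the loss on top of it can be removed. We achieve bin stretch exactly $k$ with colour stretch $2$ (Theorem~\ref{thm:k2}), whereas the guarantee from copying needs unbounded colour stretch to approach $k$. The number $2$ is the exact threshold (Theorem~\ref{thm:girth}). At colour stretch $2-\delta$ the optimal bin stretch is $k(1+\delta^2/8+O(\delta^3))$, and at colour stretch $1$ it is $(1.4231\ldots)k$ (Theorems~\ref{thm:mid} and~\ref{thm:one}).

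These bounds concern the worst pattern of overlaps between colours. In an application the pattern is usually restricted, and fewer copies may do. Our main result (Theorem~\ref{thm:main}) covers every such restriction. Fix $k$ and any class of colour systems, and let the additive constants depend on a lower bound on item sizes, as in the online results of \cite{TX}. Then the infimum of the bin stretches compatible with constant colour stretch is
\begin{quote}
\emph{the least integer $r\ge1$ such that the $r$-cover-free families occurring in the class have size linear in their number of colours.}
\end{quote}
If $r\ge2$, an online algorithm achieves $(r+\delta,2+\delta)$ for every $\delta>0$ (Theorem~\ref{thm:online}). For instance, if a class merely admits $(3.99,10^6)$-approximate packings, then $(3.01,2.01)$-approximate packings for it can be built online. In this model, knowing the future does not improve the optimal bin stretch of any class that needs replication.

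For online algorithms that make no copies, locality does have a cost. With one colour per item they satisfy $\max(\alpha,\beta)>1.6448$ (Theorem~\ref{thm:two}), although classical online bin packing has ratio below $1.579$. For nested colours and sizes bounded below, the best value of $\max(\alpha,\beta)$ tends to the Harmonic constant $1.6910\ldots$ as the depth of nesting grows (Theorems~\ref{thm:chain} and~\ref{thm:harm}).

\section{Preliminaries}
\label{sec:prelim}

Throughout, $k\ge2$ is fixed. An instance is a set $I$ of items. Item $e$ has a size $s(e)\in(0,1]$ and a set $C(e)$ of at most $k$ colours. The total number of colours is unbounded. We write $I_c$ for the set of items having colour $c$, $s(X)$ for the total size of $X$, and $\opt(X)$ for the classical bin packing optimum of $X$.

A \emph{packing} $P$ is a list of bins, each a subset of $I$ of size at most $1$, whose union is $I$. An item may lie in several bins. The \emph{span} $P_c$ is the least number of bins of $P$ whose union contains $I_c$. So a colour pays only for the copies that it reads, as the copying argument of \cite{TX} requires. Without copies, $P_c$ is the number of bins containing colour $c$. We call $P$ \emph{$(\alpha,\beta)$-approximate with additive constant $A$} if
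\[
|P|\le\alpha\,\opt(I)+A\qquad\text{and}\qquad P_c\le\beta\,\opt(I_c)+A\quad\text{for all }c .
\]
Let $\alpha_k(\beta)$ be the infimum of the $\alpha$ for which all instances have such packings with a common $A$. An online algorithm is deterministic, places all copies of an item when it arrives, and never moves them.

\paragraph{Weights.}
An item has \emph{type} $q$ if its size lies in $(\frac1{q+1},\frac1q]$, and its \emph{weight} is then $w(e)=1/q$. So $s(e)\le w(e)\le\frac{q+1}{q}s(e)$. Items of type $1$ are \emph{large}. For an integer $a\ge1$ put $f(a)=\sum_{i\ge1}1/a_i$, where $a_1=a$ and $a_{i+1}=a_i(a_i+1)$, and let $h_q=1+f(q+1)$. Then $h_1=f(1)=1.69103\ldots$ and $h_2=1.42311\ldots$. The following fact is standard in the analysis of the Harmonic algorithm \cite{LL}.

\begin{lemma}
\label{lem:weight}
If $s(X)\le1/a$ then $w(X)\le f(a)$.
\end{lemma}
\begin{proof}
Use induction on $|X|$. If $X$ has an item of type $a$, the other items have total size below $1/a_2$, so $w(X)\le1/a+f(a_2)=f(a)$. Otherwise $w(X)\le\frac{a+2}{a+1}\cdot\frac1a=\frac1a+\frac1{a_2}$.
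\end{proof}

\paragraph{Classes of colour systems.}
A \emph{colour system} is a finite nonempty collection of sets of at most $k$ colours, called its \emph{edges}. Let $\calh$ be any nonempty class of colour systems. An \emph{instance of $\calh$} is one whose sets $C(e)$ are all edges of a single system in $\calh$. Sizes are arbitrary, and an edge may be used any number of times, or not at all.

The pair $(\alpha,\beta)$ is \emph{achievable on $\calh$} if for every $\eps>0$ there is an $A$ such that all instances of $\calh$ with sizes at least $\eps$ have $(\alpha,\beta)$-approximate packings with additive constant $A$. Note that $\alpha$ and $\beta$ may not depend on $\eps$. Put
\[
\alpha(\calh)=\inf\{\alpha:\ (\alpha,\beta)\text{ is achievable on $\calh$ for some }\beta\}.
\]

A family $\calg$ of nonempty sets is \emph{$r$-cover-free} if no member is contained in the union of at most $r$ others. It \emph{occurs in $\calh$} if its members are subsets of edges of a single system in $\calh$. The \emph{index} $r(\calh)$ is the least $r\ge1$ for which there is a constant $D$ such that
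\begin{equation}
\label{eq:index}
\textstyle|\calg|\le D\,\bigl|\bigcup\calg\bigr|\quad\text{for every $r$-cover-free family $\calg$ occurring in $\calh$.}
\end{equation}
We have $r(\calh)\le k$, because each member of a $k$-cover-free family has a colour that lies in no other member. Here are two examples.

\begin{itemize}
\item Join two colours of a system if they lie in a common edge. The index is $1$ exactly when these graphs have bounded degeneracy. Indeed, the edges of any subgraph form a $1$-cover-free family. Conversely, the members of $\calg$ are cliques, and a $d$-degenerate graph on $m$ vertices has at most $2^dm$ nonempty cliques.

\item Call a set of colours \emph{nested} if, for any two of them, the sets of edges containing them are disjoint or one includes the other. Directories in a file system are nested. For $j\le k$, the class of systems whose colours split into $j$ nested sets has index $j$. Indeed, each member of a $j$-cover-free family is a union of at most $j$ chains, one of which lies in no other member, and at most $2^k$ chains have a given lowest colour. For the lower bound, colour each point of $\{1,\dots,N\}^j$ with the $j$ axis-parallel lines through it. This gives a $(j-1)$-cover-free family of $N^j$ sets on $jN^{j-1}$ colours. In particular, the class of all systems has index $k$.
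\end{itemize}

\subsection{Related work}

Chung et al.\ \cite{Chung} introduced locality-preserving allocation for divisible items, and Twigg and Xavier \cite{TX} treated indivisible items with one colour each. Besides the offline results above, they give an online $(2+\eps,1.7)$-approximation for sizes at least $\eps$, and show that constant ratios are impossible online without a size restriction. Azar et al.\ \cite{Azar} and Epstein \cite{Epstein} study the cost of keeping the colours in separate bins. These papers prove no bounds for overlapping colours beyond the copying argument.

The closest model with overlaps is the indexability theory of Hellerstein et al.\ \cite{HKMPS}. There all items have the same size, and bin stretch and colour stretch correspond to storage redundancy and access overhead. Their redundancy theorem derives lower bounds from large queries with small pairwise intersections, and yields a bound of order $k$ in our setting. The counting in Theorem~\ref{thm:cover} is in the same spirit, but gives the exact constant for every class. Kumar, Deshpande and Khuller \cite{KDK} use the same notion of span and design heuristics for minimising its average. Papp, B\"ohnlein and Yzelman \cite{PBY} study replication in hypergraph partitioning. Cover-free families go back to Kautz and Singleton \cite{KS} and to Erd\H{o}s, Frankl and F\"uredi \cite{EFF}.

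The optimal ratio for classical online bin packing lies between $1.54278$ \cite{BBDELlow} and $1.57829$ \cite{BBDELup}; a recent preprint \cite{Martin} reports $1.57822$. Our lower bounds use the Sylvester sizes familiar from \cite{LL,vV,TX} and the weighting method of \cite{BBG}. Branching inputs appear in \cite{BBDELlow}, where a single branch is presented. With colours we can present all branches in one input and test the algorithm on each.

We write VL for the scheme of Fernandez de la Vega and Lueker \cite{VL}. For fixed $\delta>0$ it packs any set $X$ into $(1+\delta)\opt(X)+O(1)$ bins in polynomial time.

\section{Impossibility results for Offline Algorithms}

Given a packing, fix for each colour $c$ a cover of $I_c$ by $P_c$ bins. For each $e\in I_c$ fix a bin $B$ of this cover that contains $e$. We say that $c$ \emph{reads $e$ from $B$}.

Our first bound uses instances in which the items and colours look like a forest within any one bin. Every copy that is saved then costs some colour an extra bin.

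\begin{theorem}
\label{thm:girth}
For all $\beta\ge1$ and all integers $q\ge2$,
\[
\alpha_k(\beta)\ \ge\ k\,h_q\,\frac{q-\beta}{q-1}.
\]
In particular $\alpha_k(\beta)\ge k$ for all $\beta$, $\alpha_k(\beta)>k$ for $\beta<2$, and $\alpha_k(1)\ge h_2k$. These bounds hold even if the additive constant may depend on the smallest item size.
\end{theorem}
\begin{proof}
Fix $m\ge1$. Let $q_0=q$, $q_1=q+1$, and $q_{i+1}=q_i(q_i+1)$ for $i\ge1$. We use the sizes $s_i=\frac1{q_i+1}+\eta$ for $0\le i\le m$. Since $\sum_{i=1}^m\frac1{q_i+1}=\frac1{q+1}-\frac1{q_{m+1}}$, we can choose $\eta>0$ so that size $s_i$ has type $q_i$ and $qs_0+s_1+\dots+s_m\le1$. Suppose that all instances with these sizes have $(\alpha,\beta)$-approximate packings with additive constant $A$.

For any two degrees that are at least $2$, there are finite biregular bipartite graphs with these degrees and arbitrarily large girth \cite{FLSUW}. Let $N$ be a positive integer. For each $i$ take such a graph with degrees $k$ and $Nq_i$ and girth greater than $2q_m$. Regard the vertices on the side of degree $k$ as items of size $s_i$, and their neighbours as their colours. Taking disjoint copies of these graphs gives, for arbitrarily large $n$, an instance $I$ with $qn$ items of size $s_0$ and $n$ items of each other size. Then
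\[
\opt(I)\le n,\qquad w(I)=n\Bigl(1+\sum_{i=1}^m\frac1{q_i}\Bigr),\qquad \opt(I_c)=w(I_c)=N ,
\]
and there are $k\,w(I)/N$ colours.

Let $B$ be a bin of an $(\alpha,\beta)$-approximate packing $P$. Consider the graph formed by the pairs $(e,c)$ such that $c$ reads $e$ from $B$. Since $B$ holds at most $q_m$ items, this graph is a forest. Let it have $p$ components, $R$ colours and item set $X$, and let $d_e\ge1$ be the degree of $e\in X$. Counting edges gives
\[
R=p+\sum_{e\in X}(d_e-1).
\]
All items in a component have the same size, so $w(X)\le1$ if $p=1$. Also $w(X)\le\frac{q+1}q$ for any $p$, and $w(X)=0$ if $p=0$. In every case $q\,w(X)\le q-1+p$. As $q\,w(e)\le1$ for all items,
\[
q\sum_{e\in X}d_e\,w(e)\ \le\ q\,w(X)+\sum_{e\in X}(d_e-1)\ \le\ q-1+R .
\]
Each item is read $k$ times in all, so summing over the bins gives
\[
qk\,w(I)\ \le\ (q-1)|P|+\sum_cP_c\ \le\ (q-1)(\alpha n+A)+(\beta+A/N)\,k\,w(I).
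\]
Divide by $n$, and let $n$, then $N$, then $m$ tend to infinity. This proves the bound.

Taking $q=2$ gives $\alpha_k(1)\ge h_2k$, and $q\to\infty$ gives $\alpha_k(\beta)\ge k$. Finally, $h_q\ge1+\frac1{q+1}+\frac1{(q+1)(q+2)}\ge\frac{q+1}q-\frac2{q^3}$. So for $1\le\beta\le2$,
\begin{equation}
\label{eq:near2}
\frac{\alpha_k(\beta)}k\ \ge\ 1+\frac{(2-\beta)q-\beta}{q(q-1)}-\frac2{q^3}.
\end{equation}
If $\beta<2$, this exceeds $1$ for large $q$.
\end{proof}

The next theorem is the lower bound in our main result.

\begin{theorem}
\label{thm:cover}
If $(\alpha,\beta)$ is achievable on $\calh$, then $\alpha\ge r(\calh)$.
\end{theorem}
\begin{proof}
Clearly $\alpha\ge1$, and we may assume $\beta\ge1$. It suffices to prove \eqref{eq:index} for $r=\lfloor\alpha\rfloor$. Put
\[
\mu=1-\frac{\alpha}{r+1}>0,\qquad d=\Bigl\lceil\frac{3k\beta}{\mu}\Bigr\rceil,\qquad M=\Bigl\lceil\frac{3\alpha(d+1)^k}{\mu}\Bigr\rceil .
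\]
Let $\calg$ be an $r$-cover-free family occurring in $\calh$, with $b\ge1$ members, and let $V=\bigcup\calg$. For each $G\in\calg$ create an item of size $1/M$ whose colour set is an edge containing $G$. This instance $I$ has a packing with
\[
|P|\le\alpha b/M+A,\qquad P_c\le\beta|I_c|/M+A ,
\]
where $A$ does not depend on $\calg$. Call a bin \emph{crowded} if more than $d$ colours of $V$ read from it. We count three kinds of items, which together include them all.

First, there are at most $\alpha b+AM$ copies. So at most $(1-\mu)b+AM$ items have more than $r$ copies.

Second, $\sum_{c\in V}P_c\le k\beta b/M+A|V|$, and the number of crowded bins is at most $1/d$ times this sum. So at most $\mu b/3+AM|V|$ items have a copy in a crowded bin.

Third, suppose the item of $G$ has at most $r$ copies, none in a crowded bin. Partition $G$ according to the bin from which each colour reads this item. As $\calg$ is $r$-cover-free, some part is contained in no other member, and so it determines $G$. This part consists of at most $k$ colours of $V$ that read from one uncrowded bin. Each bin offers at most $(d+1)^k$ such sets. So there are at most $(d+1)^k|P|\le\mu b/3+AM$ items of this kind.

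Adding up gives $b\le(1-\mu/3)b+3AM|V|$. Hence \eqref{eq:index} holds with $D=9AM/\mu$.
\end{proof}

\section{Offline Algorithms}

In this section item sizes are unrestricted. By adding new colours we may assume that every item has exactly $k$ colours, so that $\sum_cs(I_c)=k\,s(I)$.

\subsection{A $(k,2)$-approximation algorithm}

The idea is to list the copies colour by colour, overfill each bin slightly, and then delete one copy from it. The colour that loses this copy reads the item elsewhere, which at most doubles its span. The difficulty is to make sure that no item loses all its copies.

\begin{lemma}
\label{lem:line}
Given sets of items $J_1,\dots,J_m$, we can construct in polynomial time at most $\lceil\sum_js(J_j)\rceil$ bins such that
\begin{enumerate}
\item[(i)] every item belonging to at least two of the sets lies in one of the bins;
\item[(ii)] in any packing of all the items that includes these bins, each $J_j$ can be covered by at most $2s(J_j)+7$ bins.
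\end{enumerate}
\end{lemma}
\begin{proof}
Give a bin of its own to each large item that belongs to at least two sets. Such an item contributes more than $1$ to $\sum_js(J_j)$. Also, any large item $e$ can be covered by $1<2s(e)$ bins. So we may assume that there are no large items.

A \emph{copy} is a pair $(e,j)$ with $e\in J_j$. Sort the copies of each set by non-increasing size. The first three (or all, if there are fewer) are its \emph{leaders}, and the rest form its \emph{run}. Make a list of all leaders in non-increasing order of size, followed by the runs one after another. Repeatedly cut from the list the shortest prefix of size greater than $1$. These prefixes are the \emph{full blocks}, and what remains is one more block. There are at most $\lceil\sum_js(J_j)\rceil$ nonempty blocks. A full block has at least three copies, and it fits in a bin once its last copy $z$ is removed.

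Each full block spreads one unit of mass over some copies, its \emph{candidates}.
\begin{enumerate}
\item[(a)] If $z$ is a leader, the last three copies of the block get $1/3$ each.
\item[(b)] If $z$ lies in a run and is not its first copy, then $z$ and the preceding copy get $1/2$ each.
\item[(c)] If $z$ is the first copy of a run, then $z$ gets $1/2$ and the three leaders of the same set get $1/6$ each.
\end{enumerate}
Every candidate is at least as large as $z$. A copy in a run receives mass at most $1/2$, and a leader at most $1/3+1/6=1/2$. So an item with $d$ copies receives at most $d/2$.

View the masses as a flow from blocks through copies to items, with capacity $1$ at each copy and capacity $\lceil d/2\rceil$ at an item with $d$ copies. By integrality of maximum flows, the full blocks can choose distinct candidates so that at most $\lceil d/2\rceil$ copies of each such item are chosen. Delete the chosen copies. If a block in case (c) chose a leader, move its last copy $z$ into that leader's position.

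Each full block has now lost a copy at least as large as its last one. Every other change replaces a leader by a copy that is no larger. So every block fits in a bin. Property (i) holds because $\lceil d/2\rceil<d$ for $d\ge2$.

The run of $J_j$ meets at most $s(J_j)+2$ blocks, since all but the first and last of them are full and lie inside the run. From each of these blocks at most one copy of the run was deleted or moved, and one further bin covers that item. Three more bins cover the leaders. This proves (ii).
\end{proof}

\begin{theorem}
\label{thm:k2}
For $k\ge2$, a packing with $|P|\le\lceil k\,s(I)\rceil\le k\,\opt(I)$ and $P_c\le2s(I_c)+7$ for all $c$ can be found in polynomial time. Hence $\alpha_k(\beta)=k$ if and only if $\beta\ge2$.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:line} to the sets $I_c$. Every item belongs to at least two of them, so the bins form a packing. The last claim follows from Theorem~\ref{thm:girth}.
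\end{proof}

\subsection{Colour stretch between $1$ and $2$}

For smaller colour stretch we start from a separate packing $Q_c$ of each colour, without copies, and apply Lemma~\ref{lem:line} only to its emptiest bins. Taking $Q_c$ optimal gives bounds on $\alpha_k$. Computing $Q_c$ with VL gives polynomial time and multiplies the colour stretch by $1+\delta$. The same remark applies in the next subsection.

\begin{theorem}
\label{thm:mid}
Let $1\le\beta\le2$ and $\rho=(\sqrt{2\beta}-\sqrt{\beta-1})^2$. Given the packings $Q_c$, we can find in polynomial time a packing with $|P|\le k\rho\,s(I)+1$ and $P_c\le\beta|Q_c|+8$. Hence $\alpha_k(\beta)\le k\rho$, and
\[
\alpha_k(2-\delta)=k\bigl(1+\delta^2/8+O(\delta^3)\bigr)\qquad\text{as }\delta\downarrow0 .
\]
\end{theorem}
\begin{proof}
The inequality of arithmetic and geometric means gives, for $u>0$,
\begin{equation}
\label{eq:amgm}
(2-1/u)\bigl(\beta-(\beta-1)u\bigr)=3\beta-1-2(\beta-1)u-\beta/u\ \le\ \rho .
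\end{equation}
Taking $u=1$ shows that $\rho\ge1$.

For a colour $c$ let $N=|Q_c|$ and $x=s(I_c)/N$. Put $\theta=1$ if $2x\le\beta$, and $\theta=\frac{\beta-1}{2x-1}$ otherwise. Let $J_c$ consist of the items in the $j=\lceil\theta N\rceil$ emptiest bins of $Q_c$, so that $s(J_c)\le jx$. Keep the other bins of $Q_c$, and apply Lemma~\ref{lem:line} to the sets $J_c$. Every item lies in a kept bin or in $k\ge2$ of the sets, so we obtain a packing. The span of $c$ is at most $N-j+2jx+7\le\beta N+8$.

To bound the number of bins it suffices to show that $N-j+s(J_c)\le\rho\,s(I_c)$. This is clear if $\theta=1$. Otherwise
\[
\frac{N-j+s(J_c)}{s(I_c)}\ \le\ \frac{1-\theta(1-x)}{x},
\]
and the right side equals the left side of \eqref{eq:amgm} at $u=x/(2x-1)$.

For $\beta=2-\delta$ we have $\rho=1+\delta^2/8+O(\delta^3)$. The matching lower bound is \eqref{eq:near2} with $q=\lceil4/\delta\rceil$.
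\end{proof}

For example, this theorem and Theorem~\ref{thm:girth} with $q=6$ give $1.044k\le\alpha_k(1.5)\le1.051k$.

\subsection{A $(1.4232k,1+\delta)$-approximation algorithm}

At colour stretch $1$ the saving comes from large items. A large item that is alone in a bin of $Q_c$ can be read from any of its copies at no extra cost. We therefore lower the weight of some large items. Let
\[
W(e)=\begin{cases}
5/6 & \text{if } 7/12<s(e)\le2/3,\\
0.73 & \text{if } 1/2<s(e)\le7/12,\\
0.27 & \text{if $e$ has type $4$},\\
w(e) & \text{otherwise.}
\end{cases}
\]

\begin{lemma}
\label{lem:W}
If $s(X)\le1$ then $W(X)\le h_2$.
\end{lemma}
\begin{proof}
An item larger than $2/3$ can be split into two items of type $2$. An item with size in $(7/12,2/3]$ can be split into one item of type $2$ and one of type $3$. Neither operation changes $W(X)$, so assume that all sizes are at most $7/12$. Items of type at least $3$ satisfy $W(e)\le1.35\,s(e)$.

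Suppose $X$ has a large item. If it also has an item of type $2$, the rest has size below $1/6$, and Lemma~\ref{lem:weight} gives $W(X)\le0.73+0.5+f(6)<1.422$. If not, $W(X)\le0.73+1.35/2=1.405$.

Suppose $X$ has no large item. If it has at most one item of type $2$, then $W(X)\le\max(1.35,\ 0.5+1.35\cdot\frac23)=1.4$. If it has two, the rest has size below $1/3$. If the rest has no item of type $4$, then $W(X)\le1+f(3)=h_2$. If it has one, the remaining items have total size below $2/15$, hence type at least $7$. Then $W(X)\le1.27+\frac87\cdot\frac2{15}<1.423$.
\end{proof}

\begin{theorem}
\label{thm:one}
Fix $\delta>0$. Given the packings $Q_c$, we can find in polynomial time a packing with $|P|\le(h_2+\delta)k\,\opt(I)+1$ and $P_c\le|Q_c|+O(1)$. Hence $\alpha_k(1)=h_2k$.
\end{theorem}
\begin{proof}
Let $M$ be a large integer. Call a colour \emph{heavy} if $s(I_c)>M^2$, and \emph{light} otherwise. For each heavy colour we modify $Q_c$ in two steps, neither of which adds a bin.

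First let $X$ be the set of items in bins without a large item. Pack $X$ afresh, placing $q$ items to a bin for each type $q<M$ and using Next Fit for the smaller items. This takes at most $\frac M{M-1}W(X)+M$ bins. Keep the old or the new packing of $X$, whichever has fewer bins.

The second step is performed once with $\theta=1/6$ and once with $\theta=0.27$. Call a bin \emph{poor} if it has a large item $e$ with $W(e)=1-\theta$ and its other items have total $W$-weight below $\theta$. Remove these other items from all poor bins, and sort them by non-increasing size. Repeatedly cut off the shortest prefix of $W$-weight at least $\theta$ as a \emph{bundle}; the remainder is one last bundle. There are at most as many bundles as poor bins. Put the bundles into distinct poor bins.

We check that they fit. For $\theta=1/6$, a bundle has $W$-weight, and hence size, below $1/3$, and the free space is at least $1/3$. For $\theta=0.27$, the free space is at least $5/12$ and the removed items have sizes at most $1/5$. A bundle of at most two items has size at most $2/5$. A longer bundle has $W$-weight below $\frac32\cdot0.27<5/12$.

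Now, with at most two exceptions, each bin with a large item either has $W$-weight at least $1$ or holds that item alone. Discard the bins that hold a large item alone, and keep all other bins. If $Y_c$ is the set of items in the kept bins, the number of these bins is at most $\frac M{M-1}W(Y_c)+M+2$.

For a light colour, let $Y_c$ be the set of its items that are not large, and apply Lemma~\ref{lem:line} to these sets. This takes at most $1+\sum_{c\text{ light}}W(Y_c)$ bins. Every item that is not large is now stored, since it has a heavy colour or at least two light ones. Finally, give a bin to each large item $e$ that is not yet stored. It belongs to no $Y_c$, and its bin costs $1\le kW(e)$. There are at most $k\,s(I)/M^2$ heavy colours, so
\[
|P|\ \le\ \frac M{M-1}\,k\,W(I)+\frac{M+2}{M^2}\,k\,s(I)+1 .
\]
By Lemma~\ref{lem:W} this is at most $(h_2+\delta)k\,\opt(I)+1$ for large $M$. A heavy colour has span at most $|Q_c|$, and a light colour at most $2M^2+7$. Theorem~\ref{thm:girth} gives the matching lower bound.
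\end{proof}

\section{Online Algorithms}

\subsection{Impossibility results for online packing without copies}

An online algorithm improves on Harmonic by leaving room for large items that may arrive later. With colours this room is claimed twice. The total count needs it for the first large items to arrive, whatever their colour, while the colour that opened the bin needs it for its own large items.

\begin{theorem}
\label{thm:two}
Suppose an online algorithm makes no copies and is $(\alpha,\beta)$-approximate on inputs with two colours, one colour per item, and sizes above $1/43$. Then $84\alpha+99\beta\ge301$. In particular $\max(\alpha,\beta)\ge301/183>1.6448$.
\end{theorem}
\begin{proof}
Let $n$ be a multiple of $42$ and let $\eta>0$ be small. Present three red batches of $n$ items, with sizes $\frac1{43}+\eta$, $\frac17+\eta$ and $\frac13+\eta$ in this order. Let $N_i$ be the number of bins after batch $i$. Then present $n$ blue items, and finally $n$ red items, all of size $\frac12+\eta$. Suppose that $R_1$ of the first $N_3$ bins receive a large blue item and $R_2$ receive a large red item.

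One item of each size fits in a bin, and so do six items of each of the two smallest sizes. Apply the red guarantee after batches $1$, $2$ and $5$, and the total guarantee after batch $4$. Up to additive constants,
\[
N_1\le\frac{\beta n}{42},\qquad N_2\le\frac{\beta n}6,\qquad N_3+n-R_1\le\alpha n,\qquad N_3+n-R_2\le\beta n .
\]

Give the items of the first three batches the values $1$, $6$ and $12$. Every item has size greater than $1/43$ of its value, so a bin opened in batch $1$ has value at most $42$. A bin opened in batch $2$ has a value that is below $42$ and divisible by $6$, so at most $36$. A bin opened in batch $3$ has value at most $24$. If a bin receives a large item, then twice its earlier contents would fit in a bin. Its value is then at most half the stated bound, and so at least $12$ below that bound. Therefore
\begin{align*}
19n&\le42N_1+36(N_2-N_1)+24(N_3-N_2)-12(R_1+R_2)\\
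&=6N_1+12N_2+12(N_3-R_1)+12(N_3-R_2)\\
&\le\bigl(\beta/7+2\beta+12\alpha+12\beta-24\bigr)n+O(1).
\end{align*}
Letting $n\to\infty$ gives the claim.
\end{proof}

Nested colours let us repeat this conflict at every size. Let $l_0=1$ and $l_{i+1}=l_i(l_i+1)$, so that $\sum_{i\ge0}1/l_i=h_1$.

\begin{theorem}
\label{thm:chain}
On inputs with $2^m$ nested colours and sizes above $1/(l_m+1)$, every online algorithm that makes no copies has colour stretch at least $\sum_{i=0}^m1/l_i$, whatever its bin stretch.
\end{theorem}
\begin{proof}
Take a complete binary tree of height $m$, with leaves $1,\dots,2^m$ from left to right. At each node of height $i$ place $n$ items of size $\frac1{l_i+1}+\eta$, where $\eta>0$ is so small that these items have type $l_i$ and one item of each size fits in a bin. Give the items at a node the colours $1,\dots,\ell$, where $\ell$ is the last leaf of its subtree. Present the nodes in preorder. Just after leaf $\ell$, the items of colour $\ell$ are exactly those on the path from the root to $\ell$, and their optimum is $n$. So with colour stretch $\beta$, the items on any root-to-leaf path lie in at most $\beta n+O(1)$ bins.

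Choose such a path uniformly at random, and fix a bin $B$ of the final packing. Condition on the event that $v$ is the highest node of the path with an item in $B$. Let $v$ have height $i$ and $j\le l_i$ items in $B$. An item of $B$ at a proper descendant of $v$, of height $t$, lies on the path with probability at most $1/2$. So it contributes at most $\frac1{2l_t}\le\frac1{l_t+1}$ to the expected weight on the path.

Let $y$ be the sum of $\frac1{l_t+1}$ over these items. The capacity of $B$ gives $y<1-\frac j{l_i+1}$, so $l_iy<l_i-j+1$. Since $l_t+1$ divides $l_i$ for $t<i$, the number $l_iy$ is an integer. Hence $j/l_i+y\le1$. So the conditional expected weight of the items of $B$ on the path is at most $1$.

It follows that the expected weight of the items of $B$ on the path is at most the probability that $B$ meets the path. Summing over the bins gives $n\sum_{i=0}^m1/l_i\le\beta n+O(1)$.
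\end{proof}

\subsection{An online $(r+\delta,2+\delta)$-approximation}

We now allow copies again. Fix a class $\calh$ of index $r$. The algorithm does not know which system of $\calh$ the input comes from. It learns which colours tend to occur together, and lets those colours share a copy. Algorithm~\ref{alg:label} does this using two integers $K\le L$.

\begin{algorithm}[ht]
\caption{\textsc{Labelling an arriving item $e$}}
\label{alg:label}
\begin{algorithmic}[1]
\STATE Let $V(e)$ be the set of colours of $e$ that appear on at least $L$ earlier items.
\STATE Call $T\subseteq V(e)$ \emph{popular for $e$} if $T\subseteq C(e')$ for at least $K$ earlier items $e'$.
\STATE Partition $V(e)$ into as few popular sets as possible. These are the \emph{labels} of $e$.
\STATE If $V(e)$ is empty, give $e$ the single label $\emptyset$.
\end{algorithmic}
\end{algorithm}

Since $K\le L$, every singleton in $V(e)$ is popular. So the partition exists, and $e$ gets at most $k$ labels.

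\begin{lemma}
\label{lem:label}
For every $\gamma>0$ there are $K\le L$ such that, for every instance of $\calh$ with $n$ items and every arrival order,
\begin{enumerate}
\item[(i)] at most $\gamma n+1$ distinct labels are used, and at most $\gamma|I_c|$ of them contain any given colour $c$;
\item[(ii)] at most $\gamma n$ items get more than $r$ labels.
\end{enumerate}
\end{lemma}
\begin{proof}
Take $K=\lceil2^k/\gamma\rceil$. A nonempty label is a subset of $C(e)$ for at least $K$ items $e$, and these items lie in $I_c$ if the label contains $c$. Each $C(e)$ has at most $2^k$ subsets. This proves (i).

Let $J$ be the set of items with more than $r$ labels. For distinct $e,e'\in J$, draw an arc from $e'$ to $e$ if some subset of $V(e)\cap V(e')$ is not popular for $e$. A given set can fail to be popular only for the first $K$ items whose colours include it. So all out-degrees are at most $2^kK$. By Tur\'an's theorem, there is a set $J'\subseteq J$ that spans no arc and has at least $|J|/(2^{k+1}K+1)$ items.

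Suppose that $e\in J'$ and that $V(e)$ is covered by the sets $V(e')$ of at most $r$ other items of $J'$. Partition $V(e)$ into at most $r$ parts, each contained in one of these sets. As there are no arcs, every part is popular for $e$. This contradicts $e\in J$. So the sets $V(e)$, for $e\in J'$, are distinct and form an $r$-cover-free family occurring in $\calh$.

Every colour in this family appears on at least $L$ items, so there are at most $kn/L$ such colours. By \eqref{eq:index},
\[
|J|\le(2^{k+1}K+1)\,Dkn/L ,
\]
which is at most $\gamma n$ for large $L$.
\end{proof}

Packing one copy per label would still waste space in each bin. As in Lemma~\ref{lem:line}, we make up for the waste by omitting about one copy per bin. A \emph{stream} is a pair $(T,q)$ of a label and a type. It has its own bins, which it fills one at a time with $q$ items each, and a counter that starts at $0$. Algorithm~\ref{alg:online} uses the counters to share out the duty of storing an item, much as in the carpool rule of Fagin and Williams \cite{FW}.

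\begin{algorithm}[ht]
\caption{\textsc{An online $(r+\delta,2+\delta)$-approximation}}
\label{alg:online}
\begin{algorithmic}[1]
\STATE Label the arriving item $e$ by Algorithm~\ref{alg:label}. If it has only one label, add a dummy label $*$.
\IF{$e$ is large}
\STATE Put $e$ in a new bin.
\ELSE
\STATE Send $e$ to the stream $(T,q)$ for each of its labels $T$, where $q$ is its type.
\STATE One of these streams with the smallest counter \emph{stores} $e$.
\STATE Each of the others stores $e$ if its counter is below $q$, and \emph{skips} $e$ otherwise.
\STATE Add $1$ to the counter of each storing stream, and subtract $q$ from that of each skipping stream.
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:online}
Let $\calh$ have index $r\ge2$, and let $\eps,\delta>0$. For suitable $K$ and $L$, Algorithm~\ref{alg:online} packs every instance of $\calh$ with sizes at least $\eps$ so that
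\[
|P|\le(r+\delta)\,s(I)+O(1)\qquad\text{and}\qquad P_c\le(2+\delta)\,s(I_c)+O(1)\quad\text{for all }c .
\]
The additive constants depend only on $k$, $\calh$, $\eps$ and $\delta$.
\end{theorem}
\begin{proof}
Every item is stored, and the counters are never negative. Take $K$ and $L$ from Lemma~\ref{lem:label}, for a small $\gamma$ to be chosen. There are at most $1/\eps$ types, so the number $Z$ of streams used is at most $(\gamma n+2)/\eps$.

Consider a stream of type $q$ that is sent $a$ items of total size $\sigma$, stores $u$ of them and skips $v$. Then $\sigma\ge a/(q+1)$. The final counter is $x=u-qv$, so
\[
\frac uq=\frac a{q+1}+\frac x{q(q+1)},\qquad v=\frac{a-x}{q+1}.
\]
The stream therefore uses at most $u/q+1\le\sigma+x+1$ bins. The items sent to it can be covered by at most $u/q+1+v\le2\sigma+1$ bins of $P$.

\emph{Colour stretch.} Cover the first $L$ items of colour $c$, and its large items, with one bin each. Every other item of colour $c$ is sent to exactly one stream whose label contains $c$, and these streams are sent no other items. There are at most $\gamma|I_c|/\eps\le\gamma\,s(I_c)/\eps^2$ such streams. Hence
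\[
P_c\le L+(2+\gamma/\eps^2)\,s(I_c).
\]

\emph{Bin stretch.} We first bound the sum of the counters. Let $\Phi$ be the sum of their squares. Consider the arrival of an item of type $q\ge2$, and let $y$ be the smallest counter among its streams. The stream chosen in line 6 increases $\Phi$ by $2y+1$. Every other storing stream increases $\Phi$ by less than $2q$. A skipping stream has a counter $x\ge\max(y,q)$, so it changes $\Phi$ by
\[
-2qx+q^2\ \le\ -qx\ \le\ -2y .
\]
If no stream skips, then $y<q$, because the item has at least two labels. In both cases $\Phi$ grows by at most $2kq\le2k/\eps$. By the Cauchy--Schwarz inequality, the final counters sum to at most
\[
\sqrt{Z\cdot2kn/\eps}\ \le\ \frac{\sqrt{2k\gamma}}{\eps}\Bigl(n+\frac1\gamma\Bigr).
\]

A large item $e$ uses $1\le r\,s(e)$ bins. Since $r\ge2$, Lemma~\ref{lem:label}(ii) shows that all but $\gamma n$ of the other items are sent to at most $r$ streams. Summing the bound $\sigma+x+1$ over the streams gives
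\[
|P|\ \le\ r\,s(I)+k\gamma n+\frac{\sqrt{2k\gamma}}{\eps}\Bigl(n+\frac1\gamma\Bigr)+\frac{\gamma n+2}{\eps}.
\]
As $n\le s(I)/\eps$, both claims hold when $\gamma$ is small enough.
\end{proof}

For the class of all systems this is an online $(k+\delta,2+\delta)$-approximation for sizes at least $\eps$. By Theorem~\ref{thm:girth}, the limiting pair $(k,2)$ cannot be improved even offline.

\subsection{An online $(1.692,1.692)$-approximation for index one}

\begin{theorem}
\label{thm:harm}
Let $\calh$ have index $1$, and let $\eps,\delta>0$. There is an online $(h_1+\delta,h_1+\delta)$-approximation for the instances of $\calh$ with sizes at least $\eps$. If the colours are nested, it makes no copies.
\end{theorem}
\begin{proof}
Label the items by Algorithm~\ref{alg:label}, and store each item in the streams of all its labels, large items included. A stream uses at most one bin more than the total weight of its items. By Lemma~\ref{lem:label},
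\[
|P|\le w(I)+k\gamma n+\frac{\gamma n+1}\eps,\qquad P_c\le L+w(I_c)+\frac{\gamma|I_c|}\eps .
\]
Every set $X$ of items has $w(X)\le h_1\opt(X)$ by Lemma~\ref{lem:weight}, and $|X|\le\opt(X)/\eps$. So the ratios hold for small $\gamma$.

If the colours are nested, a nonempty $V(e)$ is a chain. Its lowest colour appears on at least $L\ge K$ earlier items, and each of these has all the colours of $V(e)$. So $V(e)$ is popular, and $e$ gets a single label.
\end{proof}

By Theorem~\ref{thm:chain}, no colour stretch below $h_1$ is possible without copies at every depth of nesting.

\section{The optimal bin stretch of a class}

We can now put the bounds together.

\begin{theorem}
\label{thm:main}
For every class $\calh$ of colour systems with at most $k$ colours per item,
\[
\alpha(\calh)=r(\calh).
\]
More precisely, let $r=r(\calh)$ and $0<\delta<1$. No pair $(\alpha,\beta)$ with $\alpha<r$ is achievable on $\calh$. If $r\ge2$, the pair $(r+\delta,2+\delta)$ is achievable online. If $r=1$, the pair $(1+\delta,O(1/\delta))$ is achievable offline in polynomial time.
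\end{theorem}
\begin{proof}
By Theorems~\ref{thm:cover} and~\ref{thm:online}, only the upper bound for $r=1$ remains. We may assume $\delta<1/4$. Let all sizes be at least $\eps$, and label the items in any order, using Lemma~\ref{lem:label} with $\gamma=\delta\eps/k$.

Pack the items of size at least $\delta$ with VL, one copy each. For each label, group the smaller items having that label into bundles of size in $[\delta,2\delta)$, with at most one smaller bundle left over. Add the bundles to the packing by First Fit.

The total size packed is at most $s(I)+k\gamma n\le(1+\delta)s(I)$. If First Fit opens a new bin, then all bins but one are filled to at least $1-2\delta$. Otherwise the bound for VL applies. In both cases $|P|\le(1+O(\delta))\opt(I)+O(1)$.

A colour $c$ is covered by the bins holding its first $L$ items, its items of size at least $\delta$, and the bundles whose label contains $c$. Hence
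\[
P_c\ \le\ L+s(I_c)/\delta+\gamma|I_c|\ \le\ L+(1/\delta+1)\,\opt(I_c).
\]
Rescaling $\delta$ completes the proof.
\end{proof}

\section{Open Problems}

\begin{itemize}
\item {\bf Colour stretch between $1$ and $2$.} We have determined $\alpha_k(\beta)$ for $\beta=1$ and for $\beta\ge2$, and its leading behaviour just below $2$. Its exact value for $1<\beta<2$ remains open. Is $\alpha_k(\beta)/k$ the same for all $k\ge2$?

\item {\bf The threshold for a class.} Colour stretch $2$ is needed to approach bin stretch $k$ on the class of all systems. Is it needed to approach bin stretch $r$ on every class of index $r\ge2$?

\item {\bf Arbitrarily small items.} In Theorem~\ref{thm:main} the additive constants depend on the smallest size, while in Theorem~\ref{thm:k2} they do not. Which parameter of a class gives its optimal offline bin stretch when this dependence is forbidden?

\item {\bf One colour per item.} What is the least $\max(\alpha,\beta)$ for online algorithms without copies when sizes are bounded below? Theorems~\ref{thm:two} and~\ref{thm:harm} place it between $1.6448$ and $1.6911$.
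\end{itemize}

\begin{thebibliography}{99}
\small

\bibitem{Azar} Y.~Azar, Y.~Emek, R.~van Stee and D.~Vainstein. The price of clustering in bin-packing with applications to bin-packing with delays. In \emph{Proc.\ SPAA}, 2019.

\bibitem{BBDELup} J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein and A.~Levin. A new and improved algorithm for online bin packing. In \emph{Proc.\ ESA}, 2018.

\bibitem{BBDELlow} J.~Balogh, J.~B\'ek\'esi, G.~D\'osa, L.~Epstein and A.~Levin. A new lower bound for classic online bin packing. \emph{Algorithmica} 83, 2021.

\bibitem{BBG} J.~Balogh, J.~B\'ek\'esi and G.~Galambos. New lower bounds for certain classes of bin packing algorithms. \emph{Theoret.\ Comput.\ Sci.} 440--441, 2012.

\bibitem{Chung} F.~Chung, R.~Graham, R.~Bhagwan, S.~Savage and G.~M.~Voelker. Maximizing data locality in distributed systems. \emph{J.\ Comput.\ System Sci.} 72, 2006.

\bibitem{Epstein} L.~Epstein. On bin packing with clustering and bin packing with delays. arXiv:1908.06727, 2019.

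\bibitem{EFF} P.~Erd\H{o}s, P.~Frankl and Z.~F\"uredi. Families of finite sets in which no set is covered by the union of $r$ others. \emph{Israel J.\ Math.} 51, 1985.

\bibitem{FW} R.~Fagin and J.~H.~Williams. A fair carpool scheduling algorithm. \emph{IBM J.\ Res.\ Develop.} 27, 1983.

\bibitem{VL} W.~Fernandez de la Vega and G.~S.~Lueker. Bin packing can be solved within $1+\eps$ in linear time. \emph{Combinatorica} 1, 1981.

\bibitem{FLSUW} Z.~F\"uredi, F.~Lazebnik, \'A.~Seress, V.~A.~Ustimenko and A.~J.~Woldar. Graphs of prescribed girth and bi-degree. \emph{J.\ Combin.\ Theory Ser.\ B} 64, 1995.

\bibitem{HKMPS} J.~M.~Hellerstein, E.~Koutsoupias, D.~P.~Miranker, C.~H.~Papadimitriou and V.~Samoladas. On a model of indexability and its bounds for range queries. \emph{J.\ ACM} 49, 2002.

\bibitem{KS} W.~H.~Kautz and R.~C.~Singleton. Nonrandom binary superimposed codes. \emph{IEEE Trans.\ Inform.\ Theory} 10, 1964.

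\bibitem{KDK} K.~A.~Kumar, A.~Deshpande and S.~Khuller. Data placement and replica selection for improving co-location in distributed environments. arXiv:1302.4168, 2013.

\bibitem{LL} C.~C.~Lee and D.~T.~Lee. A simple on-line bin-packing algorithm. \emph{J.\ ACM} 32, 1985.

\bibitem{Martin} K.~Martin. Tightening the online bin packing gap from both sides, and the limits of the current methods. arXiv:2610.32367, 2026.

\bibitem{PBY} P.~A.~Papp, T.~B\"ohnlein and A.~N.~Yzelman. Replication in graph partitioning and scheduling problems. arXiv:2605.00209, 2026.

\bibitem{TX} A.~Twigg and E.~C.~Xavier. Locality-preserving allocations problems and coloured bin packing. arXiv:1508.03992, 2015.

\bibitem{vV} A.~van Vliet. An improved lower bound for on-line bin packing algorithms. \emph{Inform.\ Process.\ Lett.} 43, 1992.

\end{thebibliography}

\end{document}
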